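\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\usepackage{algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

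\title{\LARGE \bf Better-Reply Dynamics with Optimal Convergence Rates\\ in Smooth Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the players of a networked aggregative game can reach a Nash equilibrium if they accept only better replies, that is, moves that lower their own cost against the current actions of the others. Projected gradient play has this property, but its time constant is quadratic in the condition number and it can fail in merely monotone games. For games with compact convex action sets and a monotone Lipschitz pseudo-gradient, we give a time-invariant rule under which every move is a better reply and the $k$-th played profile has residual $O(1/k)$. The players move simultaneously, and each uses only its own exact gradient. Without retuning, the rule converges linearly under strong monotonicity or an error bound, with a time constant linear in the condition number. Up to large constant factors, these rates match the dimension-free lower bounds for all deterministic first-order methods. On a connected network of diameter $\Delta$, one move takes at most $2\Delta$ rounds of messages of the size of the aggregate.
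\end{abstract}

\section{INTRODUCTION}

In an aggregative game, the opponents enter a player's cost only through the average of all actions. In a \textit{networked aggregative game} (NAG), this average must be obtained from messages between neighbors. To find a Nash equilibrium (NE), Koshal et al.\ \cite{koshal} combined average tracking with projected gradient play and diminishing step-sizes. Zhu, Zhang and You \cite{zhu} added a damped step along the projected direction and proved linear convergence with fixed step-sizes under strong monotonicity. Further linearly convergent schemes are given in \cite{carnevale}.

Two points made in \cite{zhu} motivate this paper. The players remain selfish although they communicate, and an update should start from a player's own action rather than from an ``inferior point'' produced by the algorithm. We turn these points into a requirement: every move must be a \textit{better reply} to the current actions of the opponents. Given the true aggregate, projected gradient play with a small step meets this requirement, with or without damping. It is also slow. If the pseudo-gradient is $\mu$-strongly monotone and $L$-Lipschitz, it needs order $\kappa^2\log(1/\epsilon)$ moves in the worst case, where $\kappa=L/\mu$. If $\mu=0$, it need not converge.

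The other results that we know on better replies are qualitative, hold in continuous time, or cover restricted classes of games. They concern random better replies with scalar actions \cite{friedman,dindos}, variable learning rates in two-player two-action games \cite{bowling}, flows in monotone population games \cite{hofbauer}, and best responses under weak coupling \cite{wang}. Generalized fictitious play, whose steps are at least descent directions, was recently shown to converge in smooth monotone problems \cite{hough}. But fictitious play can be slower than any prescribed polynomial rate \cite{abernethy}.

Much faster methods exist if the requirement is dropped. Popov's optimistic method \cite{popov} needs $O(\kappa\log(1/\epsilon))$ steps \cite{gidel}, and its last iterate has residual $O(1/\sqrt{k})$ when $\mu=0$ \cite{coz}. Stationary linear methods cannot improve the latter order \cite{golowich}. The optimal order $1/k$ is reached by anchoring to the initial point with a time-varying weight \cite{yoon,caizheng}. For linear programs, restarts give a time constant linear in the error-bound condition number \cite{applegate}. These devices do not respect the players' costs. For instance, a scalar optimistic player with gradients $g^k$ moves by $-\alpha(2g^k-g^{k-1})$, which is uphill whenever $0<2g^k<g^{k-1}$. This raises the question whether fast convergence needs such sacrifices.

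We show that it does not. Our algorithm has three components: (a) an optimistic correction, limited to a fraction of the player's own gradient step; (b) a recovery step that handles the part of the correction that was refused; and (c) a hysteresis term that replaces anchoring and restarts. Let the action sets be compact and convex with joint diameter $B$, let the pseudo-gradient be monotone and $L$-Lipschitz, and let each player observe its own exact gradient at the played profile. We prove the following.
\begin{itemize}
\item Every move is a better reply, and a player stays put only if it is already best responding (Proposition \ref{prop:better}).
\item The $k$-th played profile has residual $O(LB/k)$. With the same parameters, the residual decays linearly with time constant $O(L/\mu)$ under strong monotonicity, and $O(L/\gamma)$ under an error bound with modulus $\gamma$ (Theorem \ref{thm:main}).
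\item If moves may differ from fixed-step gradient play by a relative amount $\tau\le1/4$, and $\kappa\ge4$, the best worst-case time constant has order $\kappa/(\tau+1/\kappa)$ (Proposition \ref{prop:lower} and Remark \ref{rem:tight}).
\end{itemize}
The rates in Theorem \ref{thm:main} have the optimal dimension-free order among all deterministic first-order methods, although our constants are large. We know of no earlier better-reply dynamics with these rates. Even without that requirement, we know of no earlier rule that attains all three with neither time-varying parameters nor a global restart test.

Section \ref{sec:pre} fixes the model. Section \ref{sec:main} presents and analyzes the algorithm. Section \ref{sec:examples} compares the rates with lower bounds, and Section \ref{sec:conclusion} lists what remains open.

\textbf{Notations:} Norms are Euclidean. For a closed convex set $\cX$, $\Pi_{\cX}$ is the projection and $N_{\cX}(\x)$ is the normal cone. A vector without a player index is the stack of the players' vectors. For scalars $c_{i,k}\ge0$ attached to player $i$ at time $k$, we put $c_k=(\sum_i c_{i,k}^2)^{1/2}$. We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$. Constants denoted by $C_\theta$ depend only on the parameter $\theta$.

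\section{PRELIMINARIES}
\label{sec:pre}

We first describe the game and the admissible moves, then the measure of accuracy, and finally the assumptions.

\subsection{Networked Aggregative Games}

Player $i\in\cN=\{1,\dots,n\}$ chooses $\x_i\in\cX_i\subset\mathbb{R}^p$ and pays
$$\textstyle J_i(\x)=f_i(\x_i,\bar\x),\qquad \bar\x=\frac1n\sum_{j}\x_j .$$
Let $\cX=\prod_i\cX_i$, and let $\x_{-i}$ collect the actions of the opponents of $i$. A profile $\x$ is an NE if each $\x_i$ minimizes $J_i(\cdot,\x_{-i})$ over $\cX_i$.

\begin{defin}[Better Replies]
A sequence $\{\x^k\}\subset\cX$ consists of better replies if, for all $i$ and $k$, either $\x_i^{k+1}=\x_i^k$ or $J_i(\x_i^{k+1},\x_{-i}^k)<J_i(\x^k)$.
\end{defin}

The comparison is against the opponents' current actions. Since the players move simultaneously, realized costs may still rise.

The players are the nodes of a connected undirected graph of diameter $\Delta$, in which a breadth-first spanning tree is fixed. By sending partial sums to the root and the average back, all players learn $\bar\x$ in at most $2\Delta$ rounds. Each message is one vector in $\mathbb{R}^p$. Player $i$ can then evaluate
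$$\phi_i(\x)=\nabla_{\x_i}J_i(\x)=\nabla_1f_i(\x_i,\bar\x)+\tfrac1n\nabla_2f_i(\x_i,\bar\x).$$
This is our only use of the aggregative structure. The results of Section \ref{sec:main} therefore also hold for non-aggregative games in which each player observes $\phi_i$ at the played profile.

\subsection{Variational Inequality Approach}

Let $\phi$ be the stack of the $\phi_i$, called the pseudo-gradient. Let $\cX^*$ be the set of all $\x^*\in\cX$ such that
\begin{equation}\label{eq:vi}
\ip{\phi(\x^*)}{\x-\x^*}\ge0,\quad\forall\x\in\cX .
\end{equation}
We write $d(\x)$ for the distance from $\x$ to $\cX^*$ and $B$ for the diameter of $\cX$. Accuracy is measured by the residual
$$\res(\x)=\min\{\|\phi(\x)+\nu\|:\nu\in N_{\cX}(\x)\}.$$

\subsection{Some Assumptions and Lemmas}

\begin{assum}\label{as:game}
Each $\cX_i$ is nonempty, compact and convex, and each $J_i$ is continuously differentiable near $\cX$.
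\end{assum}

\begin{assum}[Monotonicity and Lipschitz Continuity]\label{as:mono}
There are $L>0$ and $\mu\in[0,L]$ such that, for all $\x,\y\in\cX$,
\begin{align*}
\ip{\phi(\x)-\phi(\y)}{\x-\y}&\ge\mu\|\x-\y\|^2,\\
\|\phi(\x)-\phi(\y)\|&\le L\|\x-\y\|.
\end{align*}
\end{assum}

These two assumptions are in force throughout. They follow from those of \cite{zhu}, and they allow $\mu=0$. Monotonicity makes $J_i$ convex in $\x_i$. Hence $\cX^*$ is the set of NEs, and it is nonempty \cite{facchinei}. Convexity also shows that the players' gains from their best unilateral deviations at $\x$ sum to at most
$$\max_{\y\in\cX}\ip{\phi(\x)}{\x-\y}\le B\res(\x).$$
The next assumption is used only where stated.

\begin{assum}[Error Bound]\label{as:eb}
There is $\gamma\in(0,L]$ such that $\gamma\, d(\x)\le\res(\x)$ for all $\x\in\cX$.
\end{assum}

If $\mu>0$, it holds with $\gamma=\mu$. It also holds for some $\gamma$ if $\phi$ is affine and $\cX$ is a polytope, as in zero-sum matrix games. In that case Robinson's theorem on polyhedral multifunctions \cite{robinson} gives the bound for small residuals, and $d\le B$ gives it for the others.

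We use the following standard properties of projections.

\begin{lem}[see \cite{facchinei}]\label{lm:proj}
Let $\mathcal{K}$ be nonempty, closed and convex, let $\mathbf{g}$ be a vector, and put $T\uu=\Pi_{\mathcal{K}}[\uu-\mathbf{g}]$. Then $\uu-\mathbf{g}-T\uu\in N_{\mathcal{K}}(T\uu)$, and
$$\|T\uu-T\vv\|^2+\|(\uu-T\uu)-(\vv-T\vv)\|^2\le\|\uu-\vv\|^2 .$$
In particular, $T$ and $I-T$ are nonexpansive.
\end{lem}

\section{MAIN RESULTS}
\label{sec:main}

We now give the algorithm, check that it uses only better replies, and derive its rates.

\subsection{Algorithm Design}

Fix a tolerance $\theta\in(0,1/8]$, for example $\theta=1/8$, and set
\begin{equation}\label{eq:param}
\beta=10^{-7}\theta,\qquad\alpha=\beta/L .
\end{equation}
The numerical factor is chosen to keep the proofs short. The parameters do not depend on $\mu$, $\gamma$, $B$ or $n$. At time $k$, player $i$ knows the map
$$T_i^k\uu=\Pi_{\cX_i}[\uu-\alpha\phi_i(\x^k)].$$
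Gradient play would move it to $\widehat\x_i^k$, at distance $\delta_{i,k}$, where
\begin{equation}\label{eq:grad}
\widehat\x_i^k=T_i^k\x_i^k,\qquad\delta_{i,k}=\|\widehat\x_i^k-\x_i^k\| .
\end{equation}
By convexity, $\delta_{i,k}=0$ exactly when $\x_i^k$ is a best response. Algorithm \ref{algo} applies $T_i^k$ to a base point $\q_i^k$ close to $\x_i^k$.

\begin{algorithm}[t!]
\caption{Better replies with hysteresis (player $i$)\label{algo}}
\textbf{Initialization}: $\x_i^0\in\cX_i$, $\w_i^0=\x_i^0$, $\m_i^{-1}=0$.

\textbf{For} $k=0,1,\dots$: obtain $\phi_i(\x^k)$, and compute $\delta_{i,k}$ and
$$\z_i^k=T_i^k\w_i^k,\qquad\rr_i^k=\w_i^k-\z_i^k .$$
\textbf{Regular step}, if $\|\z_i^k-\x_i^k\|\le\theta\delta_{i,k}$ and $\|\rr_i^k\|\le2\delta_{i,k}$:
\begin{align*}
\m_i^k&=\begin{cases}\m_i^{k-1},&\text{if }\|\rr_i^k-\m_i^{k-1}\|\le\theta\|\rr_i^k\|,\\ \rr_i^k,&\text{otherwise (reset)},\end{cases}\\
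\q_i^k&=\z_i^k-\tfrac12(\rr_i^k-\m_i^k),\\
\x_i^{k+1}&=T_i^k\q_i^k,\qquad\w_i^{k+1}=\q_i^k .
\end{align*}
\textbf{Recovery step}, otherwise: let $\q_i^k$ be the projection of $\z_i^k$ onto the ball with center $\x_i^k$ and radius $\theta\delta_{i,k}$, and set
\begin{align*}
\m_i^k&=\rr_i^k\quad\text{(reset)},\\
\x_i^{k+1}&=T_i^k\q_i^k,\qquad\w_i^{k+1}=\z_i^k+\beta(\x_i^{k+1}-\z_i^k).
\end{align*}
\end{algorithm}

The points $\w_i^k$ and $\z_i^k$ are private and are never played. The choice $\q_i^k=\w_i^{k+1}=\z_i^k$ would give Popov's method. When $\z_i^k$ is too far from the player's action, the recovery step accepts only part of this shift and slowly pulls the private point toward the played one.

The acceleration comes from the reference $\m_i^k$. It stays fixed until the private residual $\rr_i^k$ has changed by a fraction $\theta$, or a recovery step occurs. The idea is that optimism alone dissipates the \textit{square} of each change of the residual, which is negligible when the residual turns slowly. A reset dissipates a fixed fraction of the player's squared residual, however slowly the change was accumulated.

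\begin{rem}
The private iterate is due to Popov \cite{popov}. Measuring the residual there, and the three-point argument of Lemma \ref{lm:predict}, follow the last-iterate analysis in \cite{coz}. Carrying a refused correction forward resembles error feedback \cite{karimireddy}. Stabilizing gradient play by a switching rule goes back to \cite{bowling}. To our knowledge, the player-wise hysteresis and Lemmas \ref{lm:recovery} and \ref{lm:quiet} are new.
\end{rem}

\begin{prop}\label{prop:better}
Algorithm \ref{algo} generates better replies. More precisely, for all $i$ and $k$,
\begin{align}
\|\x_i^{k+1}-\widehat\x_i^k\|&\le2\theta\delta_{i,k},\label{eq:close}\\
J_i(\x_i^{k+1},\x_{-i}^k)&\le J_i(\x^k)-\delta_{i,k}^2/(4\alpha).\label{eq:gain}
\end{align}
\end{prop}

\begin{proof}
Write $\delta=\delta_{i,k}$. In a regular step, $\|\q_i^k-\x_i^k\|\le\theta\delta+\frac\theta2\|\rr_i^k\|\le2\theta\delta$. In a recovery step, $\|\q_i^k-\x_i^k\|\le\theta\delta$. Nonexpansiveness gives \eqref{eq:close}. Thus $\uu=\x_i^{k+1}-\x_i^k$ satisfies $\frac34\delta\le\|\uu\|\le\frac54\delta$ and $\|\q_i^k-\x_i^k\|\le\frac13\|\uu\|$. Testing the normal vector of Lemma \ref{lm:proj} against $\x_i^k\in\cX_i$ yields
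$$\alpha\ip{\phi_i(\x^k)}{\uu}\le\ip{\q_i^k-\x_i^k}{\uu}-\|\uu\|^2\le-\tfrac23\|\uu\|^2 .$$
Since $\phi_i$ is $L$-Lipschitz, the cost changes by at most $(\frac L2-\frac2{3\alpha})\|\uu\|^2\le-\frac1{2\alpha}\|\uu\|^2$. This proves \eqref{eq:gain}. If $\delta=0$, then $\uu=0$.
\end{proof}

\subsection{Convergence Analysis}

Two lemmas bound the distance between played and private points. A third gives an energy inequality, and a fourth treats time windows in which little energy is dissipated. The rates follow by combining them.

Put $\nu^k=\rr^k-\alpha\phi(\x^k)$. By Lemma \ref{lm:proj}, $\nu_i^k\in N_{\cX_i}(\z_i^k)$. Define
$$a_{i,k}=\|\x_i^k-\z_i^k\|,\quad s_{i,k}=\|\rr_i^k\|,\quad S_k^2=s_k^2+\theta a_k^2,$$
and
$$D_{i,k+1}^2=\|\rr_i^{k+1}-\rr_i^k\|^2+2\ip{\nu_i^k}{\z_i^k-\z_i^{k+1}} .$$
The inner product is nonnegative, so $|s_{i,k+1}-s_{i,k}|\le D_{i,k+1}$. In a recovery step, let
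$$\ee_i^k=\x_i^{k+1}-\z_i^k,\qquad\ell_{i,k}^2=s_{i,k}^2+\|\ee_i^k\|^2 .$$
In a regular step, let $\ee_i^k=0$ and $\ell_{i,k}=0$. In both cases,
\begin{align}
\|\rr_i^k-\m_i^k\|&\le\theta s_{i,k},\label{eq:band}\\
\z^{k+1}-\z^k&=-\rr^{k+1}-\tfrac12(\rr^k-\m^k)+\beta\ee^k.\label{eq:dz}
\end{align}

\begin{lem}\label{lm:predict}
For all $i$ and $k$,
\begin{equation}\label{eq:predict}
a_{i,k+1}\le\|\q_i^k-\w_i^{k+1}\|+D_{i,k+1}.
\end{equation}
In particular, $a_{i,k+1}\le D_{i,k+1}$ after a regular step. Moreover,
\begin{equation}\label{eq:abound}
a_{k+1}^2\le3(\ell_k^2+D_{k+1}^2).
\end{equation}
\end{lem}

\begin{proof}
Let $\y=T_i^k\w_i^{k+1}$ and $\uu=\z_i^{k+1}-\y$. The point $\y$ is the projection of $\z_i^{k+1}+\rr_i^{k+1}-\rr_i^k+\nu_i^k$. Testing against $\z_i^{k+1}$ and using $\ip{\nu_i^k}{\y-\z_i^k}\le0$ gives
$$\|\uu\|^2\le\|\rr_i^{k+1}-\rr_i^k\|\,\|\uu\|+\ip{\nu_i^k}{\z_i^k-\z_i^{k+1}} .$$
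The right side is at most $\frac12\|\uu\|^2+\frac12D_{i,k+1}^2$, so $\|\uu\|\le D_{i,k+1}$. Since $\|\x_i^{k+1}-\y\|\le\|\q_i^k-\w_i^{k+1}\|$, we obtain \eqref{eq:predict}. After a recovery step we also have
\begin{align*}
a_{i,k+1}&\le\|\x_i^{k+1}-\w_i^{k+1}\|+s_{i,k+1}\\
&\le\|\ee_i^k\|+s_{i,k}+D_{i,k+1}.
\end{align*}
Squaring and summing over the players gives \eqref{eq:abound}.
\end{proof}

The next lemma bounds the total effect of the recovery steps. It is essential that its right side has no factor $1/\beta$.

\begin{lem}\label{lm:recovery}
For $0\le j<k$,
$$\frac{a_k^2}2+\beta\sum_{t=j}^{k-1}\ell_t^2\le\frac1\theta\Big(4S_j^2+1500\sum_{t=j+1}^kD_t^2\Big).$$
\end{lem}

\begin{proof}
It suffices to prove the inequality for one player. In this proof all quantities belong to that player, and its index is omitted. Put $b_t=\|\x^t-\w^t\|$, $\psi(a,s)=s\min\{a,4s\}$ and
$$H_t=b_t^2-s_t^2+4\psi(a_t,s_t).$$
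We have $|a_t-s_t|\le b_t\le a_t+s_t$. Considering $a_t\le4s_t$ and $a_t>4s_t$ separately gives
\begin{equation}\label{eq:H}
a_t^2/2\le H_t\le a_t^2+6a_ts_t .
\end{equation}

\textbf{Step 1: One recovery step.} Let $t$ be a recovery step. Write $a,b,s,\delta$ for the values at time $t$, and put
$$e=\|\ee^t\|,\qquad D=D_{t+1},\qquad c=\min\{a,\theta\delta\}.$$
Then $\q^t=(1-\lambda)\x^t+\lambda\z^t$ for some $\lambda\in[0,1]$ with $\lambda a=c$. By convexity and $b^2\ge(a-s)^2$,
$$\|\q^t-\w^t\|^2\le b^2+\lambda(s^2-b^2)\le b^2+c(2s-a).$$
Also $\|\q^t-T^t\q^t\|\le\delta+c\le\frac98\delta$, while $\|\w^t-T^t\w^t\|=s$. With $\chi=\max\{s-\frac98\delta,0\}$, Lemma \ref{lm:proj} gives
\begin{equation}\label{eq:e}
e^2\le b^2+c(2s-a)-\chi^2 .
\end{equation}
Next, $b_{t+1}=(1-\beta)e$ and $s_{t+1}^2\ge s^2-2sD$. By \eqref{eq:predict}, $a_{t+1}\le a-c+\beta e+D$. The function $\psi$ is nondecreasing in both arguments, with slopes at most $s$ and $8s$, respectively. Hence
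\begin{equation}\label{eq:psi}
\psi(a_{t+1},s_{t+1})\le\psi(a-c,s)+\beta es+9sD+4D^2 .
\end{equation}
We claim that
\begin{align}
c(2s-a)+4\psi(a-c,s)&\le4\psi(a,s)-2cs,\label{eq:c1}\\
2cs+\chi^2&\ge\theta s^2.\label{eq:c2}
\end{align}
If $a\le4s$, then \eqref{eq:c1} follows from $\psi(a-c,s)=\psi(a,s)-cs$. If $a>4s$, it follows from $2s-a\le-2s$. For \eqref{eq:c2}, suppose first that $s>2\delta$. Then $\chi^2\ge(7s/16)^2\ge\theta s^2$. If $s\le2\delta$, then $a>\theta\delta$ because the step is not regular, so $c=\theta\delta\ge\theta s/2$.

Combining \eqref{eq:e}--\eqref{eq:c2}, we get
\begin{align*}
H_{t+1}\le{}&H_t-\theta s^2-(2\beta-\beta^2)e^2\\
&+4\beta es+38sD+16D^2 .
\end{align*}
Now use $4\beta es\le\frac\beta2e^2+8\beta s^2$, $8\beta\le\frac\theta4$ and $38sD\le\frac\theta4s^2+\frac{1444}\theta D^2$. The result is
\begin{equation}\label{eq:Hstep}
H_{t+1}+\tfrac\theta2s_t^2+\beta\|\ee^t\|^2\le H_t+\tfrac{1500}\theta D_{t+1}^2 .
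\end{equation}

\textbf{Step 2: Summation.} Split the recovery steps in $\{j,\dots,k-1\}$ into maximal runs of consecutive steps, and sum \eqref{eq:Hstep} along each run. If a run starts at $j$, then \eqref{eq:H} gives $H_j\le4(s_j^2+\theta a_j^2)/\theta$. If it starts at $u>j$, then step $u-1$ is regular, so $a_u\le D_u$ and
$$H_u\le D_u^2+6D_us_u\le\tfrac\theta4s_u^2+\tfrac{37}\theta D_u^2 .$$
The term $\frac\theta4s_u^2$ is absorbed by the left side of \eqref{eq:Hstep}. At least $\beta\ell_t^2$ remains there for every recovery step $t$. Each $D_t^2$ is charged at most once: in \eqref{eq:Hstep} if step $t-1$ is a recovery step, and possibly at the start of a run otherwise. Finally, if step $k-1$ is a recovery step, we keep the term $H_k\ge a_k^2/2$. If it is regular, then $a_k\le D_k$, and $D_k^2$ has not yet been charged.
\end{proof}

Monotonicity enters through the true residual vector at the private point,
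$$\RR^k=\alpha\phi(\z^k)+\nu^k=\rr^k+\eta^k,$$
where $\eta^k=\alpha(\phi(\z^k)-\phi(\x^k))$ satisfies $\|\eta^k\|\le\beta a_k$. The players never compute $\RR^k$. Define the energy
$$V_k=\|\RR^k\|^2+\tfrac12\|\RR^k-\m^k\|^2 .$$

\begin{lem}\label{lm:energy}
For all $k\ge0$,
\begin{align*}
&V_{k+1}+\tfrac18D_{k+1}^2+\tfrac14\|\m^{k+1}-\m^k\|^2+2\alpha\mu\|\z^{k+1}-\z^k\|^2\\
&\qquad\le V_k+14\beta^2(a_k^2+a_{k+1}^2)+12\beta^2\ell_k^2 .
\end{align*}
\end{lem}

\begin{proof}
Put $\uu=\RR^{k+1}-\RR^k$, $\vv=\m^{k+1}-\m^k$ and
$$P=2\ip{\nu^k}{\z^k-\z^{k+1}}+2\alpha\mu\|\z^{k+1}-\z^k\|^2 .$$
Assumption \ref{as:mono} and $\ip{\nu^{k+1}}{\z^{k+1}-\z^k}\ge0$ give $P\le2\ip{\uu}{\z^{k+1}-\z^k}$. By \eqref{eq:dz},
$$\z^{k+1}-\z^k=-\RR^{k+1}-\tfrac12(\RR^k-\m^k)+\xi,$$
where $\xi=\eta^{k+1}+\frac12\eta^k+\beta\ee^k$. We substitute this and use
\begin{align*}
2\ip{\uu}{\RR^{k+1}}&=\|\RR^{k+1}\|^2-\|\RR^k\|^2+\|\uu\|^2,\\
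2\ip{\uu}{\RR^k-\m^k}&=\|\RR^{k+1}-\m^k\|^2\\
&\quad-\|\RR^k-\m^k\|^2-\|\uu\|^2 .
\end{align*}
A block $\vv_i$ is nonzero only if $\m_i^{k+1}=\rr_i^{k+1}$. Therefore $\ip{\RR^{k+1}-\m^{k+1}}{\vv}=\ip{\eta^{k+1}}{\vv}$, and
\begin{align*}
\|\RR^{k+1}-\m^k\|^2\ge{}&\|\RR^{k+1}-\m^{k+1}\|^2\\
&+\tfrac12\|\vv\|^2-2\|\eta^{k+1}\|^2 .
\end{align*}
It follows that
$$V_{k+1}-V_k+\tfrac12\|\uu\|^2+\tfrac14\|\vv\|^2+P\le\|\eta^{k+1}\|^2+2\ip{\uu}{\xi}.$$
The lemma now follows from the two estimates
\begin{align*}
2\ip{\uu}{\xi}&\le\tfrac14\|\uu\|^2+12\|\eta^{k+1}\|^2+3\|\eta^k\|^2+12\beta^2\ell_k^2,\\
\tfrac14\|\uu\|^2&\ge\tfrac18\|\rr^{k+1}-\rr^k\|^2-\tfrac12\|\eta^k\|^2-\tfrac12\|\eta^{k+1}\|^2,
\end{align*}
the bound $\|\eta^t\|\le\beta a_t$, and the definition of $D_{k+1}$.
\end{proof}

For $t\ge1$, let
$$E_{i,t}^2=a_{i,t}^2+\ell_{i,t}^2+\|\m_i^t-\m_i^{t-1}\|^2 .$$
Hysteresis is what makes the first term in the next bound independent of the length of the window.

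\begin{lem}\label{lm:quiet}
Let $u\ge0$, $N\ge2$ and $\omega^2=\sum_{t=u+1}^{u+N}E_t^2$. Then
$$S_{u+N}\lesssim\omega/\theta+d(\z^{u+1})/N .$$
\end{lem}

\begin{proof}
\textbf{Step 1: The residual is almost constant.} Suppose that player $i$ resets at time $t$. Then $\|\m_i^t\|=s_{i,t}$. This is at most $\|\m_i^t-\m_i^{t-1}\|/\theta$ in a regular step, and at most $\ell_{i,t}$ in a recovery step. Hence
$$\|\m_i^t\|\le E_{i,t}/\theta,\qquad\|\m_i^{t-1}\|\le2E_{i,t}/\theta .$$
Now let $u<t\le u+N$. If player $i$ has no reset in $\{u+1,\dots,t\}$, then $\m_i^t=\m_i^u$. Otherwise its first reset bounds $\|\m_i^u\|$ and its last reset bounds $\|\m_i^t\|$. In either case,
$$\textstyle\|\m_i^t-\m_i^u\|^2\le9\theta^{-2}\sum_{l=u+1}^{u+N}E_{i,l}^2 .$$
With $\m=\m^u$, we get $\|\m^t-\m\|\le3\omega/\theta$. By \eqref{eq:band} and $s_t\le\|\m\|+\|\rr^t-\m\|$,
\begin{equation}\label{eq:const}
\|\rr^t-\m\|\le\tfrac17\|\m\|+4\omega/\theta .
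\end{equation}
As $a_{u+N}\le\omega$, this gives $S_{u+N}\lesssim\|\m\|+\omega/\theta$. We may therefore assume that $\|\m\|>168\,\omega/\theta$.

\textbf{Step 2: A constant residual cannot persist.} Now \eqref{eq:const} gives $\|\rr^t-\m\|\le\frac16\|\m\|$ throughout the window. Since $\|\eta^t\|\le\beta\omega$, we have $\|\RR^{u+N}-\m\|\le\frac15\|\m\|$. For $u<t<u+N$, \eqref{eq:band} and \eqref{eq:dz} give
$$\|\z^{t+1}-\z^t+\m\|\le(\tfrac16+\tfrac7{96})\|\m\|+\beta\omega\le\tfrac14\|\m\| .$$
Since $1-\frac15-\frac14-\frac1{20}=\frac12$, it follows that
$$\ip{\RR^{u+N}}{\z^{t+1}-\z^t}\le-\tfrac12\|\m\|^2 .$$
Let $\x^*$ be a point of $\cX^*$ closest to $\z^{u+1}$. By monotonicity, \eqref{eq:vi} and $\nu^{u+N}\in N_{\cX}(\z^{u+N})$,
\begin{align*}
0&\le\ip{\RR^{u+N}}{\z^{u+N}-\x^*}\\
&\le\tfrac65\|\m\|\,d(\z^{u+1})-\tfrac{N-1}2\|\m\|^2 .
\end{align*}
Thus $\|\m\|\le5\,d(\z^{u+1})/N$.
\end{proof}

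\begin{prop}\label{prop:sum}
For all $k\ge j\ge0$,
\begin{equation}\label{eq:three}
S_k\lesssim S_j,\quad\ \theta^2\sum_{t>j}E_t^2\lesssim S_j^2,\quad\ \alpha\mu\sum_{t>j}S_t^2\lesssim S_j^2 .
\end{equation}
\end{prop}

\begin{proof}
Fix $k>j$, and put $\cD=\sum_{t=j+1}^kD_t^2$ and $\Lambda=\sum_{t=j}^{k-1}\ell_t^2$.

\textbf{Step 1: Absorb the errors.} Sum Lemma \ref{lm:energy} from $j$ to $k-1$. By \eqref{eq:abound}, the error terms add up to at most
$$14\beta^2a_j^2+84\beta^2\cD+96\beta^2\Lambda .$$
Lemma \ref{lm:recovery} and \eqref{eq:param} give $\beta^2\Lambda\le10^{-7}(4S_j^2+1500\cD)$. So the errors total at most $S_j^2+\cD/16$. Also $V_j\le2S_j^2$ by \eqref{eq:band}. Therefore
\begin{multline}\label{eq:total}
V_k+\frac{\cD}{16}+\frac14\sum_{t=j}^{k-1}\|\m^{t+1}-\m^t\|^2\\
+2\alpha\mu\sum_{t=j}^{k-1}\|\z^{t+1}-\z^t\|^2\le3S_j^2 .
\end{multline}

\textbf{Step 2: Read off the bounds.} Since $\cD\lesssim S_j^2$, Lemma \ref{lm:recovery} gives $\theta a_k^2\lesssim S_j^2$ and $\theta^2\Lambda\lesssim S_j^2$. Together with $s_k\le\sqrt{V_k}+\beta a_k$, this proves the first bound in \eqref{eq:three}. The second follows from \eqref{eq:abound}, \eqref{eq:total} and the bound on $\Lambda$, on letting $k\to\infty$. For the third, \eqref{eq:band} and \eqref{eq:dz} give
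$$s_{t+1}^2\le3\|\z^{t+1}-\z^t\|^2+\tfrac3{256}s_t^2+3\beta^2\ell_t^2 .$$
Sum this from $j$ to $k-1$, use \eqref{eq:total} and $\alpha\mu\le\theta$, and let $k\to\infty$. We obtain $\alpha\mu\sum_{t>j}s_t^2\lesssim S_j^2$. Finally, $\alpha\mu\theta\sum_{t>j}a_t^2\le\theta^2\sum_{t>j}E_t^2\lesssim S_j^2$.
\end{proof}

We can now state the rates.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:game} and \ref{as:mono} hold, and run Algorithm \ref{algo} with $\theta\in(0,1/8]$ and the parameters \eqref{eq:param}. Then every move is a better reply, and the following hold for all $k\ge1$.

(a) In all cases,
$$\res(\x^k)\le C_\theta LB/k .$$

(b) If $\mu>0$, then with an absolute constant $c>0$,
$$\res(\x^k)\le C_\theta L\,d(\x^0)\exp(-c\,\theta\mu k/L).$$

(c) If Assumption \ref{as:eb} holds, then
$$\res(\x^k)\le C_\theta L\,d(\x^0)\exp\big(-\gamma k/(C_\theta L)\big).$$
\end{thm}

\begin{proof}
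The first claim is Proposition \ref{prop:better}.

\textbf{Step 1: Reduce to $S_k$.} The vector $\q^k-\alpha\phi(\x^k)-\x^{k+1}$ lies in $N_{\cX}(\x^{k+1})$. Both $\|\q^k-\x^{k+1}\|$ and $\|\x^{k+1}-\x^k\|$ are at most $\frac54\delta_k$. Hence $\alpha\res(\x^{k+1})\le\frac54(1+\beta)\delta_k$. Since $I-T_i^k$ is nonexpansive, $\delta_k\le s_k+\|\x^k-\w^k\|\le2s_k+a_k$. Thus
\begin{equation}\label{eq:resS}
\res(\x^{k+1})\le6S_k/(\alpha\sqrt\theta)=C_\theta LS_k .
\end{equation}
Every NE is a fixed point of $\x\mapsto\Pi_{\cX}[\x-\alpha\phi(\x)]$. So $s_0=a_0=\delta_0\le(2+\beta)d(\x^0)$, and $S_0\le3d(\x^0)\le3B$.

\textbf{Step 2: Prove (b).} By \eqref{eq:three},
$$\textstyle NS_{j+N}^2\lesssim\sum_{t=j+1}^{j+N}S_t^2\lesssim S_j^2/(\alpha\mu).$$
Hence $S_{j+N}\le S_j/2$ for all $j$, for an integer $N\lesssim L/(\theta\mu)$. The first bound in \eqref{eq:three} then gives $S_k\lesssim2^{-k/N}S_0$, and \eqref{eq:resS} proves (b).

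\textbf{Step 3: Find a window with little dissipation.} Let $j\ge0$ and $N\ge2$. Split $\{j+1,\dots,j+MN\}$ into $M$ windows of length $N$. By \eqref{eq:three}, one of them has $\omega^2\lesssim S_j^2/(\theta^2M)$. Apply Lemma \ref{lm:quiet} to this window, and then the first bound in \eqref{eq:three} from its end onward. If $M=\lceil C_1\theta^{-4}\rceil$ with a sufficiently large absolute constant $C_1$, we obtain
\begin{equation}\label{eq:rec}
S_k\le\frac{S_j}4+\frac{C_2}N\sup_{t>j}d(\z^t),\quad\forall k\ge j+MN,
\end{equation}
where $C_2$ is absolute.

\textbf{Step 4: Prove (a).} For $k<4M$, we have $kS_k\lesssim MB$. For $k\ge4M$, take $j=\lceil k/2\rceil$ and $N=\lfloor k/(2M)\rfloor\ge k/(4M)$ in \eqref{eq:rec}. Since $d(\z^t)\le B$,
$$kS_k\le\tfrac12\,jS_j+4C_2MB .$$
By induction, $kS_k\lesssim MB$ for all $k$. With $S_0\le3B$ and \eqref{eq:resS}, this proves (a).

\textbf{Step 5: Prove (c).} For $t>j$, Assumption \ref{as:eb} and \eqref{eq:three} give
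$$d(\z^t)\le\|\RR^t\|/(\alpha\gamma)\lesssim S_j/(\alpha\gamma).$$
So there is an integer $N\lesssim1/(\alpha\gamma)$ for which \eqref{eq:rec} yields $S_{j+MN}\le S_j/2$ for all $j$. Since $MN\le C_\theta L/\gamma$, we conclude as in Step 2.
\end{proof}

\begin{rem}
Take $\theta=1/8$. In a monotone NAG, the total gain from unilateral deviations is at most $\epsilon$ after $O(\Delta\lceil LB^2/\epsilon\rceil)$ communication rounds, and stays so. In a strongly monotone NAG, the distance to the NE shrinks by a factor $\epsilon\le1/2$ within $O(\Delta\kappa\log(\kappa/\epsilon))$ rounds. The constants depend on neither $n$ nor $p$. By comparison, the time constant guaranteed in \cite{zhu}, with one gossip round per move, is at least of order $\kappa^2$.
\end{rem}

\section{WORST-CASE EXAMPLES}
\label{sec:examples}

We assess the rates against lower bounds and report no simulations. Every two-player game with actions in $\mathbb{R}^p$ is aggregative, because $\x_2=2\bar\x-\x_1$. Two known bounds for deterministic first-order methods on two-player zero-sum games of sufficiently high dimension therefore apply.

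First, reducing the distance to the NE of a strongly monotone game by a factor $\epsilon$ takes $\Omega(\kappa\log(1/\epsilon))$ gradient evaluations in the worst case, for large $\kappa$ and small $\epsilon$ \cite{zhang}. Hence the time constants in (b) and (c) have the optimal order for fixed $\theta$.

Second, there are unconstrained biaffine games with an NE $\x^*$ within distance $\rho$ of $\x^0$ and $\|\phi(\x^k)\|=\Omega(L\rho/k)$ \cite{yoon}. Restrict each player to the ball of radius $2\rho$ around $\x_i^0$. For $\nu\in N_{\cX}(\x)$,
$$\rho\|\nu\|\le\ip{\phi(\x)+\nu}{\x-\x^*}\le4\rho\|\phi(\x)+\nu\| .$$
Thus $\res(\x)\ge\|\phi(\x)\|/5$, and the order in (a) is optimal too.

It remains to ask how far a fast rule must depart from gradient play. The next bound holds even if a planner who knows the game chooses the departures.

\begin{prop}\label{prop:lower}
Let $\kappa=L/\mu\ge4$, $\tau\in[0,1/4]$ and $\alpha>0$, and define $\widehat\x_i^k$ and $\delta_{i,k}$ by \eqref{eq:grad} with this $\alpha$. There is a two-player game with $\cX_i=[-1,1]$, satisfying Assumptions \ref{as:game} and \ref{as:mono} and having the NE $0$, with the following property. Every sequence in $\cX$ with $\x^0\ne0$ and $\|\x_i^{k+1}-\widehat\x_i^k\|\le\tau\delta_{i,k}$ for all $i,k$ satisfies
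$$\limsup_{k\to\infty}\|\x^k\|^{1/k}\ge1-\frac3\kappa\Big(\tau+\frac1\kappa\Big).$$
\end{prop}

\begin{proof}
Take $J_1=\frac\mu2x_1^2+\lambda x_1x_2$ and $J_2=\frac\mu2x_2^2-\lambda x_1x_2$. Put $h=\alpha L$ and $h_0=2(\tau+1/\kappa)/(1-\tau^2)$.

If $h<h_0$, let $\lambda=0$. Then $\widehat\x^k=(1-h/\kappa)\x^k$, so
$$\|\x^{k+1}\|\ge\big(1-(1+\tau)h/\kappa\big)\|\x^k\| .$$
The claim follows from $(1+\tau)h_0\le3(\tau+1/\kappa)$.

If $h\ge h_0$, let $\lambda=\sqrt{L^2-\mu^2}$. Whenever both projections in \eqref{eq:grad} are inactive,
$$\|\x^{k+1}\|\ge\big(\sqrt{1-2h/\kappa+h^2}-\tau h\big)\|\x^k\|\ge\|\x^k\| .$$
If $\x^{k+1}=0$, then $|\widehat x_i^k|\le\tau\delta_{i,k}\le1/2$ for both players. The projections are then inactive, which forces $\x^k=0$. So the sequence never reaches $0$. The projections are also inactive near $0$, so the sequence cannot converge to $0$. The upper limit therefore equals $1$.
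\end{proof}

\begin{rem}\label{rem:tight}
For $\tau>0$, Algorithm \ref{algo} with $\theta=\tau/2$ obeys this restriction by \eqref{eq:close} and has time constant $O(\kappa/\tau)$. Gradient play with $\alpha=\mu/L^2$ obeys it for every $\tau$ and contracts by the factor $\sqrt{1-\kappa^{-2}}$. Hence, when $\alpha$ is fixed in advance from $\mu$, $L$ and $\tau$, the best worst-case time constant has order $\kappa/(\tau+1/\kappa)$.
\end{rem}

\section{CONCLUSIONS AND FUTURE WORKS}
\label{sec:conclusion}

In Lipschitz monotone games on compact convex sets with exact gradient feedback, insisting on better replies does not change the order of the optimal convergence rates. One time-invariant rule attains them in the monotone, strongly monotone and error-bound cases.

Several questions remain. Our constants are far too conservative for practical use. In the merely monotone case we bound the residual but do not prove that the profiles converge to a single NE. Our network implementation computes the aggregate exactly between moves, and we do not know whether true better replies and the same rates are possible with one gossip round per move. The optimal rate when only one player may move at a time is also left open.

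\end{document}
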